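# The Round Cost of Agreeing on the Coordinate-Wise Median of a Subset

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can aggregate $n$ gradients, up to $t$ of them Byzantine, by keeping $n-t$ and returning their coordinate-wise median. The Minimum Diameter algorithm of Cambus, Melnyk, Milentijević and Schmid works this way. Their decentralized Hyperbox algorithm reaches approximate agreement quickly, but its output need not be the median of any such subset. We show that a loss of this kind is unavoidable for fast deterministic algorithms in high dimension.

An output has *slack* $\lambda$ if, in every coordinate, it is within $\lambda$ ranks of the median of one fixed set of $n-t$ submitted vectors. For $t<n/3$ and dimension $d\ge n^2$, every deterministic synchronous $R$-round approximate agreement algorithm has
$$\lambda+1=\Omega\Big(\min\Big\{t/R,\ \sqrt{(t/R)\log d}\Big\}\Big),$$
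even if faulty clients only withhold messages. We give a box-valid algorithm that matches this bound for $C\log(2tD/\varepsilon)\le R\le t$, where $C$ is a constant, $D$ is the input range and $\varepsilon<D$ is the agreement parameter. Slack zero takes more than $t/4$ rounds once $d\ge270\,n^{3/2}$. The Hyperbox algorithm has slack at least $t/3-3/2$ already in dimension three.

**CCS Concepts:** Computing methodologies → Distributed algorithms.

**Keywords:** approximate agreement, Byzantine failures, coordinate-wise median, round complexity, discrepancy

## 1 Introduction

In decentralized federated learning, the clients must settle on an aggregate gradient without a server. Deterministic exact agreement costs $t+1$ rounds [11]. Approximate agreement is attractive because its cost can be independent of $t$.

Cambus et al. [5] study two ways of aggregating with the coordinate-wise median (CWM). The Minimum Diameter (MD) algorithm selects $n-t$ vectors and returns their CWM, so one set of clients accounts for the whole update. The Hyperbox algorithm returns the center of the box around all such medians, and so treats the coordinates separately. The authors argue that iterating MD does not converge, while iterating Hyperbox does. This leaves open whether a better selection rule, or an entirely different protocol, could combine the output of MD with the speed of Hyperbox.

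In this work, we rule this out for deterministic algorithms in high dimension and determine the trade-off. We introduce *subset validity with slack $\lambda$*, which asks the output to be within $\lambda$ ranks of the CWM of one set of $n-t$ submitted vectors. For $t<n/3$ and $d\ge n^2$, we prove that $R$ rounds force $\lambda+1=\Omega(\min\{t/R,\sqrt{(t/R)\log d}\})$. The algorithm may use identities, memory, signatures and messages of any size. We then match the bound for all $R$ between a logarithmic threshold and $t$.

The two bounds meet for a simple reason. After $R$ rounds, the membership of about $t/R$ vectors in the subset can still be in dispute. The slack is the error made in rounding these fractional memberships in $d$ coordinates at once. We also give examples in low dimension, where the cost depends on the divisibility of $n-t$. We do not determine the full trade-off for $d<n^2$.

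## 2 Related work

Approximate agreement is due to Dolev et al. [8]. The standard round lower bound is Fekete's [10], which gives only a constant when $D/\varepsilon$ is fixed. In several dimensions, outputs have been required to lie in the honest convex hull [16], in the honest box [4], or in a ball [17]. Stolz and Wattenhofer [19] and Melnyk and Wattenhofer [15] study exact agreement close in rank to the honest median. All of these conditions describe convex regions. Subset validity describes a union of boxes, whose holes cause our lower bounds.

Minimum-diameter selection was used for averaging agreement by El-Mhamdi et al. [9]. Its failure to converge is discussed in [5] for the CWM and in [6] for the geometric median. Those arguments each concern a single update rule.

The closest lower bounds that we know are two. Chaudhuri et al. [7] prove that $k$-set agreement takes $\lfloor t/k\rfloor+1$ rounds. Alistarh, Ellen and Rybicki [1] deduce that approximate agreement on a cycle takes about $t/2$ rounds. The idea of combining $k$ chains of executions comes from [7], and Lemmas 4.2 and 4.3 are a short version of that construction for omission faults. The new steps are to extract two subsets at Hamming distance $\Omega(k)$, and to build inputs on which any two such subsets have incompatible medians.

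Our algorithm combines known tools: the phase-king method [2], randomly chosen committees [3], approximate agreement on client weights [12], and discrepancy rounding [13, 18].

## 3 Preliminaries

### 3.1 Communication model

There are $n$ clients with inputs $v_i\in\mathbb R^d$. At most $t$ are Byzantine, where $1\le t<n/3$. We write $h=n-t$, so that $h>2t$.

We use the synchronous model of [4, 5]. In each round, each client broadcasts one message. An honest message reaches everyone, including its sender. A Byzantine client chooses which clients receive its message, but cannot deliver two different messages in one round. For $t<n/3$, such a round can be simulated by a constant number of point-to-point rounds.

The first message of a client contains its input. A vector is *submitted* if some honest client receives it in round 1. All algorithms are deterministic.

### 3.2 Multidimensional approximate agreement

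The clients know parameters $0<\varepsilon<D$, and the honest inputs differ by at most $D$ in each coordinate. An algorithm solves *$\varepsilon$-agreement in $R$ rounds* if all honest clients output by round $R$, and their outputs differ by at most $\varepsilon$ in each coordinate. It satisfies *box validity* if these outputs lie in the smallest axis-parallel box containing the honest inputs.

**Definition 3.1 ($\lambda$-median).** Let $\lambda\ge0$. A vector $y$ is a $\lambda$-median of $(v_j)_{j\in S}$ if, in every coordinate $c$, at most $|S|/2+\lambda$ of the values $v_j[c]$ are smaller than $y[c]$, and at most $|S|/2+\lambda$ are larger.

The $0$-medians are exactly the minimizers of the sum of Manhattan distances. For even $|S|$ we thus allow any point between the two central values. This only strengthens our lower bounds.

**Definition 3.2 (Subset validity).** An algorithm satisfies *subset validity with slack $\lambda$* if every honest output is a $\lambda$-median of the submitted vectors of some set of exactly $h$ clients. We call this set a *witness*. *Relaxed subset validity* allows witnesses of any size at least $h$.

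Different outputs may have different witnesses, and a client need not know its witness. The centralized MD algorithm has slack $0$.

We will repeatedly use the following consequence of Definition 3.1.

**Observation 3.3.** Let $y$ be a $\lambda$-median of vectors in $\{-1,1\}^d$ whose sum is $g$. If $g[c]>2\lambda$, then $y[c]=1$. If $g[c]<-2\lambda$, then $y[c]=-1$.

## 4 Subset validity: lower bounds and algorithms

### 4.1 Lower bounds

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge n^2$ and $\varepsilon<D$. If a deterministic algorithm solves $\varepsilon$-agreement in $R$ rounds and satisfies relaxed subset validity with slack $\lambda$, then*
$$\lambda+1\ \ge\ c_0\min\Big\{\frac tR,\ \sqrt{\frac tR\ln d}\Big\}.$$

By scaling, we take $D=2$ and use inputs in $\{-1,1\}^d$. Faulty clients will follow the algorithm, except that some of their messages are dropped. Signatures therefore do not affect the proof.

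A *pattern* $O$ is a set of triples $(p,q,r)$ with $p\ne q$ and $r\in[R]$. Such a triple means that the round-$r$ message from $p$ to $q$ is dropped. A client is *faulty* in $O$ if it is the sender in some triple. Let $Z(p,r)$ be the set of all triples with sender $p$ and round at least $r$. In particular, $Z(p,R+1)=\emptyset$.

A *scenario* is a pair $(b,O)$ with $b\in\{0,1\}^n$. Two scenarios are *adjacent at $q$* if either

- they differ only in the bit $b_q$, and their pattern contains $Z(q,1)$; or
- they differ only in one triple $(p,q,r)$, and both patterns contain $Z(q,r+1)$.

In both cases the change affects $q$ only after its last message to another client has been delivered.

**Lemma 4.2.** *There is a sequence $(b^0,O^0),\dots,(b^N,O^N)$ of consecutively adjacent scenarios such that $b^0$ is all zeros, $b^N$ is all ones, and each pattern has at most $R$ faulty clients.*

*Proof.* Fix the bits. We claim that any pattern $O$ can be joined to $O\cup Z(p,r)$ by a path on which each pattern has at most $R+1-r$ faulty clients beyond those of $O$. We use downward induction on $r$. The case $r=R+1$ is trivial.

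For $r\le R$, first move to $O\cup Z(p,r+1)$ by induction. Then add the missing triples $e=(p,q,r)$ one at a time. If $O'$ is the current pattern, follow
$$O'\ \leadsto\ O'\cup Z(q,r+1)\ \to\ O'\cup\{e\}\cup Z(q,r+1)\ \leadsto\ O'\cup\{e\}.$$
The middle step is an adjacency at $q$. The outer parts are paths given by induction, the last one reversed. Each pattern has at most $R-r$ faulty clients other than $p$ and those of $O$. This proves the claim.

Now, for each client $p$ in turn, move from the empty pattern to $Z(p,1)$, change $b_p$ to $1$, and move back. □

Next we run $k$ copies of this sequence at once. Give client $i$ a list of possible inputs $u_{i,0},\dots,u_{i,k}$. We say that it has *label* $a$ when it is assigned $u_{i,a}$.

**Lemma 4.3.** *Let $k\ge1$ and $kR\le t$. For any $R$-round algorithm there is a triangulation of $[0,1]^k$, with an execution $E_\omega$ and an honest output $y_\omega$ of $E_\omega$ for each vertex $\omega$, such that:*

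*(a) the outputs at the vertices of any simplex are honest outputs of one common execution;*

*(b) if $\omega_j=0$, no client has label $j$ in $E_\omega$, and if $\omega_j=1$, no client has label $0$.*

*In all these executions, the faulty clients only omit messages.*

*Proof.* For $s\in\{0,\dots,N\}^k$, define an execution $E(s)$. Its pattern is $\bigcup_jO^{s_j}$, which has at most $kR\le t$ faulty clients. The label of client $i$ is the largest $j$ with $b_i^{s_j}=1$, or $0$ if there is none.

A *cell* of the grid is a product of $k$ sets of the form $\{s_j\}$ or $[s_j,s_j+1]$. Fix a cell. For each direction $j$ of the second form, let $q_j$ be the client at which scenarios $s_j$ and $s_j+1$ are adjacent.

Consider two corners that differ only in direction $j$. Their executions differ at most in the input of $q_j$ or in the delivery of one message to $q_j$. In both executions, all later messages from $q_j$ to other clients are dropped. By induction on the rounds, every other client has the same view in both. Hence every client other than the $q_j$ has the same view at all corners of the cell.

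Consecutive patterns are nested, so at most $kR$ clients are faulty at some corner. Since $kR+k\le2t<n$, some client is honest and has the same view at every corner. Assign its output to the cell, together with the execution at any one corner.

Take the barycentric subdivision of the grid and scale it to $[0,1]^k$. Its vertices are the centers of cells, and its simplices are chains of cells. A corner of the smallest cell in a chain is a corner of all of them, which gives (a). If $\omega_j=0$, all corners of the cell have $s_j=0$. If $\omega_j=1$, they all have $s_j=N$. This gives (b). □

We use the Poincaré–Miranda theorem: continuous functions $f_1,\dots,f_k$ on $[0,1]^k$ have a common zero if each $f_j$ is nonpositive on the facet $z_j=0$ and nonnegative on the facet $z_j=1$.

Call a set $S\subseteq[n]\times\{0,\dots,k\}$ *admissible* if $|S|\ge h$ and $S$ contains at most one pair for each client. We identify $S$ with the family $(u_{i,a})_{(i,a)\in S}$.

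**Lemma 4.4.** *Let $k\ge1$ and $kR\le t$, and let an $R$-round algorithm satisfy relaxed subset validity with slack $\lambda$. Then some execution has two honest outputs that are $\lambda$-medians of admissible sets $S$ and $S'$ with $|S\triangle S'|>k/2$.*

*Proof.* For each vertex $\omega$ in Lemma 4.3, choose a witness of $y_\omega$ in $E_\omega$. Together with its clients' labels, it gives an admissible set $S_\omega$. Let $\varphi_{i,a}:[0,1]^k\to[0,1]$ be the piecewise linear function whose value at $\omega$ indicates whether $(i,a)\in S_\omega$.

Put $\eta=1/(2k+2)$. Let $\sigma$ be $0$ on $[0,\frac12-\eta]$, be $1$ on $[\frac12+\eta,1]$, and be linear in between. Define
$$\mu_a(z)=\sum_{i=1}^n\sigma(\varphi_{i,a}(z)),\qquad a=0,\dots,k.$$
By (b), $\mu_j$ vanishes on the facet $z_j=0$, and $\mu_0$ vanishes on the facet $z_j=1$. The Poincaré–Miranda theorem gives a point $z$ with
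$$\mu_j(z)=\pi^j\mu_0(z)\qquad\text{for all } j\in[k].$$
Here we only need that the nonzero integer powers of $\pi$ are irrational.

Draw two independent vertices of a simplex containing $z$, using the barycentric coordinates of $z$ as probabilities. The expected size of the symmetric difference of their sets is
$$Q=\sum_{i,a}2\varphi_{i,a}(z)\big(1-\varphi_{i,a}(z)\big).$$
The two vertices coincide with probability at least $1/(k+1)$. So some pair has symmetric difference at least $Q(k+1)/k$. By (a), it suffices to show that this exceeds $k/2$.

If $\mu_0(z)=0$, then all $\mu_a(z)$ vanish, and all $\varphi_{i,a}(z)$ are below $1/2$. Hence $Q\ge\sum_{i,a}\varphi_{i,a}(z)\ge h>k$.

If $\mu_0(z)>0$, the $k+1$ numbers $\mu_a(z)$ have irrational ratios, so at least $k$ of them are not integers. For each such label $a$, some $\varphi_{i,a}(z)$ is within $\eta$ of $1/2$. Thus $Q\ge k(\frac12-2\eta^2)$, and
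$$\frac{k+1}{k}\,Q\ \ge\ \frac{k+1}2-\frac1{2(k+1)}\ >\ \frac k2.\qquad\square$$

It remains to choose the inputs. Two admissible sets are *separated* if, in some coordinate, the sum of one is above $2\lambda$ and the sum of the other is below $-2\lambda$. By Observation 3.3, their $\lambda$-medians then differ by $2$ in that coordinate.

We need three facts about a sum $X_m$ of $m$ independent uniform signs. First, for $m\ge1$ and an integer $x$ of the same parity with $|x|\le m$,
$$\Pr[X_m=x]\ \ge\ e^{-x^2/m}/\sqrt{2m}.\tag{1}$$
This follows from $\binom mj\ge2^{mH(j/m)}/\sqrt{2m}$ [14, Ch. 10] and the binary entropy bound $H(p)\ge4p(1-p)$.

Second, for $m\ge16$ and $0\le x\le m/2$,
$$\Pr[X_m\ge x]\ \ge\ e^{-9-2x^2/m}.\tag{2}$$
Indeed, $[x,x+2\sqrt m]\subseteq[0,m]$ contains at least $\frac34\sqrt m$ integers of the right parity. By (1), each has probability at least $e^{-8-2x^2/m}/\sqrt{2m}$.

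Third, if $X$ and $Y$ are independent sums of signs, possibly empty, and $x\le0$ is a possible value of $X+Y$, then
$$\Pr[X\le0\mid X+Y=x]\ \ge\ 1/2.\tag{3}$$
This holds because $X$ is symmetric and $\Pr[Y=x+b]\ge\Pr[Y=x-b]$ for every integer $b>0$.

**Lemma 4.5.** *Suppose that $64(\lambda+1)\le k\le t$ and*
$$d\ \ge\ e^{12}\,n^{3/2}\ln n\cdot e^{130(\lambda+1)^2/k}.$$
*Then there are vectors $u_{i,a}\in\{-1,1\}^d$ for which all admissible $S,S'$ with $|S\triangle S'|>k/2$ are separated.*

*Proof.* Choose all entries independently and uniformly. Fix $S,S'$ and one coordinate, and write $\xi(T)$ for the sum of that coordinate over a set $T$. Put $A=S\setminus S'$ and $B=S'\setminus S$. By symmetry assume $|A|\ge|B|$, so that $|A|>k/4\ge16$.

Let $x$ be the smallest integer above $2\lambda$ with the parity of $|S'|$. Then $x\le2(\lambda+1)$ and $2x\le|A|/2$. Consider the event
$$\xi(S')=-x,\qquad \xi(B)\le0,\qquad \xi(A)\ge2x.$$
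On this event $\xi(S)=\xi(S')-\xi(B)+\xi(A)\ge x$, so the sets are separated. The signs in $A$ are independent of those in $S'$, and $2k<|S'|\le n$. By (1)–(3), the event has probability at least
$$\frac{e^{-x^2/(2k)}}{\sqrt{2n}}\cdot\frac12\cdot e^{-9-32x^2/k}\ \ge\ \frac{e^{-11-130(\lambda+1)^2/k}}{\sqrt n}=:\rho.$$
There are at most $(k+2)^{2n}\le n^{2n}$ pairs of admissible sets. The probability that some required pair is not separated is at most $n^{2n}e^{-d\rho}<1$. □

*Proof of Theorem 4.1.* Choose $n_0$ such that $e^{12}n^{3/2}\ln n\le n^{7/4}$ for all $n\ge n_0$. If $R>t$ or $n<n_0$, the claim holds for any $c_0\le1/n_0$.

Otherwise, put $k=\lfloor t/R\rfloor\ge t/(2R)$, and suppose that
$$\lambda+1\le\min\Big\{k/64,\ \sqrt{k\ln d/1040}\Big\}.$$
Then $e^{130(\lambda+1)^2/k}\le d^{1/8}$ and $n^{7/4}\le d^{7/8}$, so Lemma 4.5 applies. On its inputs, Lemma 4.4 gives an execution in which two honest outputs are $\lambda$-medians of separated sets. They differ by $2=D>\varepsilon$ in some coordinate, a contradiction. The theorem follows for a small enough $c_0$. □

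For slack zero, which is the guarantee of MD, the same argument gives an explicit bound.

**Theorem 4.6.** *Let $d\ge270\,n^{3/2}$ and $\varepsilon<D$. Every deterministic $\varepsilon$-agreement algorithm that satisfies relaxed subset validity with slack $0$ takes more than $t/4$ rounds.*

*Proof.* Suppose that $4R\le t$, so $t\ge4$ and $h\ge9$. By Lemma 4.4 with $k=4$, it suffices to separate all admissible pairs with $|S\triangle S'|\ge3$.

Use random inputs and the notation of Lemma 4.5. Now $|A|\ge2$ and $x\in\{1,2\}$. Mark two elements of $A$ and a third element of $A\cup B$. With probability $1/8$, the marked signs are $+1$ in $A$ and $-1$ in $B$.

Given this, $\xi(S')=-x$ requires the at least eight unmarked signs of $S'$ to sum to a particular value in $\{0,-1,-2\}$, which has the right parity. By (1), this has probability at least $e^{-1/2}/\sqrt{2n}$. By (3) and independence, with further conditional probability at least $1/4$, the unmarked signs have a nonpositive sum in $B$ and a nonnegative sum in $A$. Then $\xi(S)\ge3-x\ge1$.

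Each coordinate therefore separates the pair with probability at least $1/(75\sqrt n)$. The union bound is $6^{2n}e^{-d/(75\sqrt n)}\le6^{2n}e^{-3.6n}<1$. □

### 4.2 A matching decentralized algorithm

Our algorithm decides exactly on the membership of most vectors, and agrees on fractional weights for the others. It uses two standard subroutines.

In a *halving round*, each client broadcasts a number. It then moves to the midpoint between the $h$-th largest and the $h$-th smallest number received. These are the endpoints of the locally trusted interval of [4, 5].

**Lemma 4.7.** *A halving round keeps the honest values within their previous range and at least halves its length.*

*Proof.* Let the honest range be $[\alpha,\beta]$. Each honest client receives at least $h$ honest values and at most $2h-1$ values in total. So its interval, from the $h$-th largest to the $h$-th smallest, is nonempty and lies in $[\alpha,\beta]$. Additional values can only shrink this interval. All honest intervals therefore contain the interval of the union of the honest views, which has at most $n$ values. If $z$ is a common point, all midpoints lie in $[(\alpha+z)/2,(\beta+z)/2]$. □

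A *king phase* [2] updates one bit per client in three rounds:

1. Each client broadcasts its bit.
2. A client that received the same bit $h$ times broadcasts it as a proposal. Each client adopts a bit for which it receives at least $t+1$ proposals, and locks it for this phase if it receives at least $h$.
3. A designated king broadcasts its bit. Unlocked clients adopt it if it arrives.

**Lemma 4.8.** *A king phase preserves a bit held by all honest clients. If the king is honest, all honest clients end the phase with the same bit.*

*Proof.* A common honest bit is proposed and locked by all honest clients. In general, honest proposals cannot differ, since $2h>n$. If an honest client locks a bit, at least $h-t\ge t+1$ honest clients proposed it. Every honest client then adopts it, including an honest king. If no honest client locks, all adopt the bit of an honest king. □

We run $P$ phases on each membership bit, with different kings for different bits.

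**Lemma 4.9.** *Let $P\ge1$ and $k=\lceil3t/P\rceil$. There is a table $K:[n]\times[P]\to[n]$ such that, for every set $T$ of at most $t$ clients, fewer than $k$ indices $j\in T$ have all of $K(j,1),\dots,K(j,P)$ in $T$.*

*Proof.* It suffices to consider $|T|=t$. Choose the entries independently and uniformly. Since $2e<(n/t)^2$, the failure probability is at most
$$\binom nt2^t(t/n)^{kP}\le(2en/t)^t(t/n)^{3t}<1.\qquad\square$$

We fix one such table in advance, so the algorithm is deterministic.

**Algorithm 1** Subset median agreement (code for client $i$)

1. Broadcast $v_i$.
2. Broadcast the pairs $(j,v_j)$ received in line 1, as echoes.
3. For each $j$, record as $v_j$ a vector echoed for $j$ by at least $t+1$ clients, if there is one. Set $w_i[j]=1$ if at least $h$ clients echoed it, and $w_i[j]=0$ otherwise.
4. For $r=1,\dots,P$: in parallel for all $j$, run a king phase on $w_i[j]$ with king $K(j,r)$.
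5. Run $\lceil\log_2t\rceil$ halving rounds on all entries of $w_i$ in parallel.
6. Keep the first $h$ units of weight: set $\hat w_i[j]=\min\{w_i[j],\ \max\{0,\ h-\sum_{l<j}w_i[l]\}\}$.
7. Let $x_i$ be a coordinate-wise weighted median of the recorded vectors with weights $\hat w_i$.
8. Starting from $x_i$, run $\lceil\log_2(D/\varepsilon)\rceil$ halving rounds on all coordinates in parallel, and output the result.

The analysis uses the following rounding fact. Let $w\in[0,1]^n$ have at most $k$ non-integer entries, and fix $M$ subsets of $[n]$. Then the non-integer entries can be rounded to $0$ or $1$ so that the weight of each subset changes by at most
$$O\big(\min\{k,\ \sqrt{k\log(2M)},\ \sqrt M\}\big).\tag{4}$$
The first bound is trivial. The second follows from independent rounding and Hoeffding's inequality. The third combines Spencer's theorem that any $M$ sets have discrepancy $O(\sqrt M)$ [18] with the theorem that linear discrepancy is at most twice hereditary discrepancy [13].

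**Theorem 4.10.** *Let $t<n/3$, $d\ge1$, $P\ge1$ and $k=\lceil3t/P\rceil$. Algorithm 1 solves $\varepsilon$-agreement in*
$$2+3P+\lceil\log_2t\rceil+\lceil\log_2(D/\varepsilon)\rceil$$
*rounds. It satisfies box validity, and subset validity with slack $O(\min\{k,\sqrt{k\log(2d)},\sqrt d\})$.*

*Proof.* Honest clients echo only submitted vectors. So a vector with $t+1$ echoes for $j$ is the unique submitted vector of $j$. If an honest client sets $w_i[j]=1$ in line 3, then at least $t+1$ honest clients echoed $v_j$, and every honest client records it.

By Lemmas 4.7 and 4.8, an entry on which the honest clients agree never changes in lines 4 and 5. Thus honest indices keep weight $1$, and an index has positive weight only if all honest clients recorded its vector. Line 7 is therefore well defined, and $\hat w_i$ has total weight $h$.

By Lemmas 4.8 and 4.9, fewer than $k$ bits are in dispute after line 4. Only these can become fractional in line 5. Line 6 creates at most one more fractional entry, so $\hat w_i$ has at most $k$.

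After line 5, honest clients $i,i'$ satisfy $\|w_i-w_{i'}\|_1\le t\cdot2^{-\lceil\log_2t\rceil}\le1$. Consider a weight vector $w$ of total at least $h$, and increase one entry by $\delta$. The corresponding entry of $\hat w$ increases by at most $\delta$, no other entry increases, and the total stays $h$. Changing $w_i$ into $w_{i'}$ one entry at a time keeps the total at least $h$, because the honest entries stay $1$. Hence $\|\hat w_i-\hat w_{i'}\|_1\le2$. The totals are equal, so the weights that $\hat w_i$ and $\hat w_{i'}$ give to any set differ by at most $1$.

The Byzantine weight is at most $t<h/2$, so each $x_i$ lies in the box of the honest inputs. Lemma 4.7 now gives box validity and $\varepsilon$-agreement.

Finally, let $y$ be the output of honest client $i$. Among the indices with submitted vectors, define
$$L_c=\{j:v_j[c]<y[c]\},\qquad U_c=\{j:v_j[c]>y[c]\}.$$
By Lemma 4.7, some honest $i'$ has $y[c]\le x_{i'}[c]$. Therefore $\hat w_{i'}(L_c)\le h/2$, and $\hat w_i(L_c)\le h/2+1$. In the same way, $\hat w_i(U_c)\le h/2+1$.

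Apply (4) to $\hat w_i$, these $2d$ sets and $[n]$, and let $\Delta$ be the error bound. We obtain a subset of the support of $\hat w_i$ whose size is within $\Delta$ of $h$. The support has at least $h$ elements, so we can reach size exactly $h$ by adding or removing at most $\Delta$ of them. The result is a witness with slack $1+2\Delta$. □

**Corollary 4.11.** *Let $t<n/3$, $d\ge n^2$, $\varepsilon<D$, and*
$$2\lceil\log_2t\rceil+2\lceil\log_2(D/\varepsilon)\rceil+6\ \le\ R\ \le\ t.$$
*The optimal slack $\lambda^*$ of deterministic $R$-round $\varepsilon$-agreement satisfies*
$$\lambda^*+1=\Theta\Big(\min\Big\{\frac tR,\ \sqrt{\frac tR\log d}\Big\}\Big).$$
*This holds for both forms of subset validity, with or without box validity.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, take $P=\lfloor R/6\rfloor\ge R/12$ in Theorem 4.10. The algorithm then uses at most $R$ rounds, and $k\le37t/R$. □

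With $t+1$ distinct kings for every bit, all honest weights become identical and integral. This gives slack $0$ in $O(t)$ rounds, after line 7. Theorem 4.6 is therefore tight up to a constant factor.

## 5 Examples in low dimension

**How much slack does the Hyperbox algorithm have?** In Algorithm 3 of [5], each client repeatedly moves to the center of the smallest box containing the CWMs of all sets of $h$ received vectors.

For $d=1$ and even $h$, its slack is $0$. After the first round, all honest values lie between the $(h/2)$-th smallest and the $(h/2)$-th largest submitted value, and they stay there by box validity. The $h/2$ smallest and the $h/2$ largest values form a witness. In dimension three, however, the slack is linear in $t$, whereas Algorithm 1 with $P=1$ has constant slack.

**Lemma 5.1.** *Let $t\ge2$ and $d=3$. There is a fault-free execution in which the Hyperbox algorithm has slack at least $t/3-3/2$ after every round, even for relaxed subset validity.*

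*Proof.* Let $a=\lfloor(n+t)/4\rfloor<n/3$. Give each of $(1,1,-1)$, $(1,-1,1)$ and $(-1,1,1)$ to $a$ clients, and give $(-1,-1,-1)$ to the rest. Every coordinate sums to $4a-n\in[t-3,t]$, so each sign occurs at least $h/2$ times in it. Each side of the median box thus contains $0$ and lies in $[-1,1]$. All clients move to the same point $y\in[-\frac12,\frac12]^3$ and stay there.

The entries of all inputs sum to at least $3t-9$, and one client contributes at most $1$. For any set $S$ of at least $h$ clients, some coordinate therefore has sum at least $(2t-9)/3$. In that coordinate, at least $|S|/2+t/3-3/2$ values of $S$ are larger than that of $y$. □

**Can small slack be expensive in low dimension?** It can, depending on the largest power of two that divides $h$.

**Theorem 5.2.** *Let $d\ge1$ be such that $m=d+1$ is a power of two. Suppose that $h\equiv m/2\pmod m$, $h\ge m^{3/2}$ and $\varepsilon<D/(4d)$. Every deterministic $\varepsilon$-agreement algorithm that satisfies subset validity, with witnesses of size exactly $h$ and slack $\lambda<\sqrt m/4$, takes more than $t/d$ rounds.*

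*Proof.* Take $D=2$. Delete the all-ones row from a Sylvester Hadamard matrix of order $m$, and let $u_0,\dots,u_d\in\{-1,1\}^d$ be the columns. Suppose that $dR\le t$, and apply Lemma 4.3 with $k=d$ and $u_{i,a}=u_a$.

Let $y$ be an output whose witness contains $n_a$ copies of $u_a$, and put $g=\sum_an_au_a$. Since $h/m$ is at distance $1/2$ from the integers, orthogonality gives
$$\|g\|_2^2=m\sum_a(n_a-h/m)^2\ge m^2/4.$$
Thus $\|g\|_\infty>\sqrt m/2>2\lambda$. By Observation 3.3, some coordinate of $y$ equals $\pm1$.

Since $\lambda<h/2$, we also have $y\in[-1,1]^d$. Observation 3.3 then gives $\langle y,g\rangle\ge-2\lambda d>-h/2$. Hence some label $a$ in the witness satisfies $\langle y,u_a\rangle>-1/2$.

Color each vertex $\omega$ with such a label for $y_\omega$. Extend the color indicators piecewise linearly to functions $\mu_0,\dots,\mu_d$, which sum to $1$. By Lemma 4.3(b) and the Poincaré–Miranda theorem, the functions $\mu_j-\mu_0$ have a common zero. So some simplex carries all colors. For any output $y$ on that simplex, Lemma 4.3(a) and $\varepsilon$-agreement give
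$$\langle y,u_a\rangle>-\tfrac12-d\varepsilon>-1\qquad\text{for every }a.$$
Choose $c$ with $|y[c]|=1$. By orthogonality of the rows, the columns with $u_a[c]=-y[c]$ average to $-y[c]e_c$, where $e_c$ is the $c$-th unit vector. Their inner products with $y$ average to $-1$, a contradiction. □

For odd $n-t$, this recovers the $t+1$ rounds of exact agreement in dimension one. For $n-t\equiv2\pmod4$ with $n-t\ge10$ and $\varepsilon<D/12$, slack zero takes more than $t/3$ rounds in dimension three. For the parameters that it covers, the theorem also shows that the term $\sqrt d$ in Theorem 4.10 is optimal up to a constant factor when $R\le t/d$.
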